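# The Residual Can Reason: Simulating Any Search Agent by Convex Query Reconstruction

Claude

*Autonomous unpublished manuscript*

## Abstract

A search agent decides what to retrieve next by reading what it has already found. MemPursuit (Feng and Fan, 2026) appears much weaker: it projects one fixed query vector onto the convex hull of the selected memories, then adds the memory best aligned with the residual. We prove that this rule is universal. For any agent that uses approximate inner-product search, polynomially many text-free control vectors make the unchanged rule retrieve exactly the memories of one of the agent's executions. The result holds for every store and for arbitrary existing embeddings, needs no separation or incoherence assumption, and tolerates inverse-polynomial score errors. One control set serves all agents of a given size, and near-linear dependence on that size is necessary. Chain questions need no control vectors: a store-independent encoder makes the pursuit follow $h$ distinct relations in exactly $h$ selections, and the best possible error tolerance is $\Theta(h^{-2})$. In the same setting, pointwise scoring fails at two hops and maximal marginal relevance fails at three.

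## 1 Introduction

The evidence for a question is often not recognizable from the question alone. To answer "Where was the employer of Ann's brother founded?", a reader must identify the brother before it can tell which employment record matters. Iterative retrievers handle this by putting a neural model in the loop, which reads each result and writes the next search (Xiong et al., 2021; Trivedi et al., 2023). Such adaptivity is provably more powerful than retrieval from the question alone (Ji et al., 2026).

Feng and Fan (2026) propose to obtain adaptivity from geometry instead. Their reader, MemPursuit, treats the residual of a convex query reconstruction as a description of the missing evidence. Its largest reported gain is on multi-hop questions. Their coverage guarantee, however, assumes that every required memory is already more similar to the query than every distractor. It explains why repetitions are avoided, but it excludes questions like the one above. They close by naming the inability to reason explicitly about relationships as a limitation.

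This leaves a basic question: **how much of an agent's adaptive search can a reconstruction residual express?** There are reasons to expect little. The query never changes, the refit ignores the order of earlier selections, and all weights are recomputed at every step.

We show that it can express all of it, provided that the candidate pool also contains a fixed set of *control entries*. These are vectors with no text, so selecting one costs a pursuit step but no context tokens. We make three contributions.

- **Universality on existing embeddings.** MemPursuit simulates any search agent, on every store, with polynomially many control entries (Theorem 1). The stored embeddings are only padded and rescaled.
- **A near-optimal number of control entries.** A single control set lets the query vector specify any agent of a given size. A counting bound shows that the dependence on agent size is optimal up to logarithmic factors (Theorem 2).
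- **Multi-hop reading with no overhead.** Without control entries, the pursuit follows chains of $h$ distinct relations in $h$ steps, at a precision of optimal order (Theorem 3). Pointwise scoring and maximal marginal relevance (MMR) cannot do this (Proposition 4).

## 2 Preliminaries

### 2.1 Reading by residual pursuit

An encoder $f$ maps a query $q$ and the members of a finite candidate pool to unit vectors. For a nonempty selected set $S$, let $\hat{\mathbf q}_S=\sum_{s\in S}\alpha_s f(s)$ be the point of $\operatorname{conv}f(S)$ nearest to $f(q)$, and let $\hat{\mathbf q}_\varnothing=0$. MemPursuit repeatedly adds the unselected candidate with the largest score
$$U(m\mid S)=\langle f(m),\,f(q)-\hat{\mathbf q}_S\rangle .$$
Selected entries are never removed. We use the fixed-budget version, and the pool contains the whole store.

A **$\gamma$-run** of a reader is any selection sequence in which each pick scores within $\gamma$ of the best unselected candidate. We call $\gamma$ the *precision*. Our positive results hold for every $\gamma$-run. They therefore cover arbitrary tie-breaking, sufficiently accurate inexact refits, and the ridge penalty $\frac\lambda2\|\alpha\|^2$ of Feng and Fan whenever $\lambda\le\gamma^2/4$ (Lemma A.2).

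### 2.2 Reading by iterative search

A store $\mathcal M$ is a nonempty finite set of memories with arbitrary unit embeddings $\phi(m)\in\mathbb R^D$. Fix an accuracy $\varepsilon\in(0,1]$, and let $\Delta$ be the largest power of two that is at most $\varepsilon/(8\sqrt D)$. An *observation* is a vector in $(\Delta\mathbb Z\cap[-1,1])^D$.

A **$K$-round search agent** is a Boolean circuit. In round $k$, it computes a search vector $w_k$ with $\|w_k\|\le1$ from the bits of the question and the earlier observations $o_1,\dots,o_{k-1}$. Coordinates of $w_k$ use a common sign-magnitude binary format. The *size* $T$ counts inputs, gates and outputs over all rounds. An **execution** on $\mathcal M$ is a sequence of memories $m_k\in\mathcal M$ and observations $o_k$ satisfying
$$\langle w_k,\phi(m_k)\rangle\ge\max_{m\in\mathcal M}\langle w_k,\phi(m)\rangle-\varepsilon,\qquad \|o_k-\phi(m_k)\|\le\varepsilon. \tag{1}$$

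This model includes a finite-precision language model that reasons for a bounded number of tokens and then calls a dense retriever. Its random seed can be made part of the question. If it must read memory texts of $L$ bits, use $\phi(m)/\sqrt2$ followed by the bits, written as $\pm1/\sqrt{2L}$. Observations then determine the text once $\varepsilon<1/\sqrt{2L}$.

## 3 Residual Pursuit Is a Universal Reader

### 3.1 From reconstruction to simulation

Embed each stored memory as
$$f(m)=\tfrac1{\sqrt2}\,(\phi(m),1,0,\dots,0). \tag{2}$$
Residual scores are affine in $\phi(m)$, so the original index can still be used to rank the store.

**Theorem 1 (Universality).** *For every $K$-round search agent of size $T$ and accuracy $\varepsilon$, there are*

- *an integer $n=O(T)+\operatorname{poly}(K,D,1/\varepsilon)$,*
- *fewer than $2n$ unit control vectors in dimension $D+2n+2$,*
- *a unit-norm query encoder, and a precision $\gamma\ge n^{-O(1)}$,*

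*with the following property. For every store, every question, and every $n$-step $\gamma$-run of MemPursuit on the store together with the control entries, the stored memories selected are exactly the memories $m_1,\dots,m_K$ of some execution of the agent. They appear in that order, with repetitions omitted.*

Nothing in the construction depends on the store or its size. The store may contain duplicates, near-ties and adversarial distractors. If the agent finds sufficient evidence in all its executions, under any definition of sufficiency, then MemPursuit finds sufficient evidence and places at most $K$ texts in the context.

### 3.2 How the simulation works

The control vectors form a tiny cluster around the query. Inside the cluster they are nearly orthogonal, so the refit gives the selected ones nearly equal weights. Their small inner products then implement a clock and logic gates. Selecting a control can also add a prescribed vector to the residual, which is how the circuit writes a search.

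The difficulty is that stored memories take part in the same refit. We cannot design their inner products, old memories can absorb a new search, and near-duplicates might enter together.

The solution uses the fact that selected entries are retained. A selected memory receives positive weight at a lower score than an unselected memory needs in order to enter. The circuit slowly raises all memory scores until it detects weight on a memory. At most one new memory can enter during this sweep, because its weight immediately depresses all the others. The circuit then lowers the scores slightly. If a new memory entered, it is now the only stored memory with positive weight, and its embedding can be read from the residual. Appendices A.2 and A.3 give the proof.

### 3.3 Complexity analysis

Call a memory encoder together with a control set *universal* for $(K,D,\varepsilon,T)$ at precision $\gamma$ if every agent with these parameters, on every question, can be simulated as in Theorem 1 by choosing only the query vector and the number of steps.

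**Theorem 2 (Size of a universal control set).**

*(a) The encoder (2) has a universal control set of size $B=O(KT\log T)+\operatorname{poly}(K,D,1/\varepsilon)$ at precision $B^{-O(1)}$.*

*(b) There is a constant $C$ such that the following holds for every $k\ge1$, with $K=k+1$, $D=2k+2$, $\varepsilon=1/4$ and $T=C2^k$. For any memory encoder in any dimension, a universal control set at precision $0<\gamma\le1$ has size*
$$B\ge\frac{2^k}{\log_2(73/\gamma^2)}-2k-2 .$$

For these parameters and a suitable inverse-polynomial precision, the optimal size lies between $\Omega(T/\log T)$ and $O(T\log^2T)$. Thus the pursuit can reproduce an arbitrary agent, but it needs about one control entry per gate to do so. The next section identifies a natural family of questions for which this cost disappears.

## 4 Multi-Hop Reading Without Control Entries

### 4.1 Chain questions

Fix $N$ entities and $R$ relations. A *fact* is a triple $(u,r,v)$ with $u\ne v$. A store is *functional* if it has at most one fact for each pair $(u,r)$. An *$h$-hop question* $q=(v_0;r_1,\dots,r_h)$ names an entity and $h$ distinct relations. The store *supports* $q$ if it contains facts
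$$m_j=(v_{j-1},r_j,v_j),\qquad j=1,\dots,h,$$
with $v_0,\dots,v_h$ distinct.

An encoder sees one fact or one question at a time and never sees the store. It **solves $h$-hop retrieval at precision $\gamma$** if, for every functional store and supported question, every $h$-step $\gamma$-run selects $\{m_1,\dots,m_h\}$.

### 4.2 Does the residual find the next hop?

**Theorem 3 (Exact chain retrieval at optimal precision).**

*(a) For all $h,N,R$, some encoder of dimension $O(h^2\log N)+\min\{R,O(h^4\log R)\}$ solves $h$-hop retrieval at precision $c_0/h^2$, where $c_0>0$ is an absolute constant.*

*(b) If $h\ge3$ and $\gamma>4/((h-2)(h+1))$, then for suitable $N$ and $R$ no encoder, in any dimension, solves $h$-hop retrieval at precision $\gamma$.*

Part (a) also allows each fact to have any number of paraphrases within distance $c_1/h^2$ of its embedding, for an absolute $c_1>0$. The run then selects exactly one statement of each required fact.

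The encoder gives subjects and objects opposite signs. Along the selected chain, the intermediate entities cancel. The residual therefore points to the latest entity $v_t$, which the query encoder never saw.

### 4.3 Comparison with pointwise scoring and MMR

A pointwise reader, including a cross-encoder, uses a score $g(q,m)$. MMR (Carbonell and Goldstein, 1998) uses $g(q,m)-\max_{s\in S}G(m,s)$, with an empty maximum equal to zero. We allow arbitrary store-independent functions $g,G$ with values in $[-1,1]$, where $G$ is symmetric and independent of $q$.

**Proposition 4 (Two hops and three hops).** *Fix any budget $K$ and precision $\gamma>0$. With three relations and sufficiently many entities, the following hold.*

*(a) Every pointwise reader has a $K$-step $\gamma$-run that misses a required fact of some supported two-hop question on a functional store.*

*(b) Every MMR reader has such a run for some three-hop question.*

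By contrast, MemPursuit answers all three-hop questions with three selections, at a constant precision, however many entities there are.

## 5 Related Work

**Residual-based evidence selection.** MemPursuit is a form of fully corrective Frank–Wolfe (Holloway, 1974; Jaggi, 2013). The closest guarantee is the fact-cluster proposition of Feng and Fan (2026), discussed above. Li, Chaudhary and Bhaskara (2026) select demonstrations by matching pursuit, assuming that the query exposes what the task requires. Song et al. (2026) use an orthogonal residual in an empirical multi-hop retriever. Our results cover evidence that cannot be identified from the query.

**Expressive power of retrieval.** Weller et al. (2025) and Bangachev et al. (2026) study which sets inner-product scoring can return. Shirzad et al. (2026) prove embedding-size lower bounds for relation tracing by per-node retrieval. Ji et al. (2026) separate adaptive from non-adaptive retrieval, and Proposition 4(a) is an elementary instance of that known separation. We know of no earlier simulation of general adaptive retrieval by a fixed reconstruction rule. The signed entity features in Theorem 3 follow the translation idea of Bordes et al. (2013), applied to paths by Guu et al. (2015). Their embeddings are fitted to a known graph, whereas ours are independent of the store.

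**Computation inside optimization algorithms.** Computations have been embedded in the simplex method (Disser and Skutella, 2015; Fearnley and Savani, 2015) and in gradient descent (Chatziafratis et al., 2019; Abbe and Sandon, 2020). Computing with symmetric threshold interactions is also classical (Orponen, 1996), and our gates follow that tradition. The new ingredient is the interface between the circuit and an unknown, arbitrarily correlated set of vectors that participates in every refit.

## 6 Conclusion

Convex query reconstruction can express any bounded search agent once the pool contains suitable text-free entries. It can follow chains of distinct relations without any such entries.

These are results about expressive power. Theorem 1 gives no speedup over the simulated agent, and its precision has a large polynomial exponent. Theorem 3 uses a constructed encoder, so it does not show that pretrained encoders follow chains. Whether small control sets or signed entity features can be learned remains open, as does the power of MMR with control entries.

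## References

- E. Abbe and C. Sandon. On the universality of deep learning. NeurIPS, 2020.
- K. Bangachev, G. Bresler, J. Kogan and Y. Polyanskiy. Is dimensionality a barrier for retrieval models? arXiv:2605.23556, 2026.
- A. Bordes et al. Translating embeddings for modeling multi-relational data. NeurIPS, 2013.
- J. Carbonell and J. Goldstein. The use of MMR, diversity-based reranking for reordering documents and producing summaries. SIGIR, 1998.
- V. Chatziafratis, T. Roughgarden and J. Wang. On the computational power of online gradient descent. COLT, 2019.
- Y. Disser and M. Skutella. The simplex algorithm is NP-mighty. SODA, 2015.
- J. Fearnley and R. Savani. The complexity of the simplex method. STOC, 2015.
- Q. Feng and J. Fan. Recall what is missing: Composing evidence from long-term agent memory. arXiv:2610.15642, 2026.
- K. Guu, J. Miller and P. Liang. Traversing knowledge graphs in vector space. EMNLP, 2015.
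- C. Holloway. An extension of the Frank and Wolfe method of feasible directions. Mathematical Programming, 1974.
- M. Jaggi. Revisiting Frank–Wolfe: Projection-free sparse convex optimization. ICML, 2013.
- S. Ji, Y. Li and B. Hooi. Memory is reconstructed, not retrieved: Graph memory for LLM agents. arXiv:2606.06036, 2026.
- C.-J. Li, S. Chaudhary and A. Bhaskara. Revisiting what makes a good context subset: A sparse latent basis perspective. arXiv:2611.19220, 2026.
- P. Orponen. The computational power of discrete Hopfield nets with hidden units. Neural Computation, 1996.
- H. Shirzad et al. SeedER: Seed-expand-retrieve for efficient knowledge graph retrieval. arXiv:2605.23753, 2026.
- L. Song et al. Intrinsic attention as navigator: A non-generative retrieval method for multi-hop queries. arXiv:2611.18617, 2026.
- H. Trivedi et al. Interleaving retrieval with chain-of-thought reasoning for knowledge-intensive multi-step questions. ACL, 2023.
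- L. Valiant. Universal circuits (preliminary report). STOC, 1976.
- O. Weller et al. On the theoretical limitations of embedding-based retrieval. arXiv:2508.21038, 2025.
- W. Xiong et al. Answering complex open-domain questions with multi-hop dense retrieval. ICLR, 2021.

## Appendix A: Theoretical Analysis

All constants in $O(\cdot)$ are absolute. When the refit weights are not unique, fix any minimizer.

### A.1 Optimality and stability of the refit

The optimality conditions on the simplex give a *level* $\nu$ such that $U(s\mid S)\le\nu$ for every $s\in S$, with equality when $\alpha_s>0$.

**Lemma A.1 (Nearly equal weights).** *Suppose that $t$ of the selected entries have total weight $A$. Suppose also that, after a common shift and positive rescaling, their scores are $-\alpha_j+e_j$ with $|e_j|\le\eta<A/(2t)$. Then $|\alpha_j-A/t|\le2\eta$ for each of them, and the transformed level is within $\eta$ of $-A/t$.*

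*Proof.* Some weight is at least $A/t$, so $\nu\le-A/t+\eta<-\eta$. An entry of weight zero would score at least $-\eta$, which is impossible. Hence $\alpha_j=e_j-\nu$ for all $j$. Averaging over $j$ gives both claims. ∎

**Lemma A.2 (Stability).**

*(a) Feasible weights that minimize $\frac12\|f(q)-\sum_s\alpha_sf(s)\|^2$ to within $\eta$ change each score by at most $\sqrt{2\eta}$. In particular, ridge $\lambda$ changes each score by at most $\sqrt\lambda$.*

*(b) If two query vectors have inner products within $\eta\le1$ of each other on every candidate, their scores at any common $S$ differ by at most $3\sqrt\eta$.*

*Proof.* (a) By the projection inequality, the excess objective of a feasible reconstruction $\mathbf x$ is at least $\frac12\|\mathbf x-\hat{\mathbf q}_S\|^2$. The ridge penalty lies in $[0,\lambda/2]$.

(b) Projections onto a convex set satisfy $\|\hat{\mathbf q}_S-\hat{\mathbf q}'_S\|^2\le\langle f(q)-f(q'),\hat{\mathbf q}_S-\hat{\mathbf q}'_S\rangle\le2\eta$. Scores therefore differ by at most $\eta+\sqrt{2\eta}$. ∎

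### A.2 Compiling a program into control entries

A *program* consists of slots $1,\dots,n$, and slot $i$ produces a bit $z_i\in\{0,1\}$. Always $z_1=1$. Each slot has a *payload* $p_i\in\mathbb R^{D+1}$ with $\|p_i\|\le3$. Each slot $i\ge2$ also has wiring weights $W_{ij}$ for $j<i$, with $\sum_j|W_{ij}|\le7$, and a bias $\beta_i\in\{-1,0,1\}$. Only the biases depend on the question.

The control entries are $c_1^1$ and the pairs $c_i^0,c_i^1$ for $i\ge2$. In this subsection and the next, "memory" means a stored memory. We identify $\mathbb R^{D+1}$ with the first coordinates in (2).

**Lemma A.3 (Compilation).** *Given a program and $\tau,\omega\in(0,1]$, there are control vectors in dimension $D+2n+2$, a query encoder, and $\gamma\ge(\tau\omega/(2n))^{O(1)}$ with the following properties.*

*In every $n$-step $\gamma$-run on any store, the first pick is $c_1^1$. Before each later pick, the selected controls are $c_1^{z_1},\dots,c_t^{z_t}$ for some $t<n$. There are numbers $\mu_m\ge0$, indexed by the selected memories, and numbers $\Gamma(m,m')\in[\frac12,2]$ such that, with*
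$$\boldsymbol\ell=\sum_m\mu_mf(m),\qquad \sigma(m)=\Big\langle f(m),\sum_{j\le t}z_jp_j\Big\rangle-\sum_{m'}\Gamma(m,m')\mu_{m'},$$
*the following hold.*

1. *Every selected memory has $\sigma(m)\le-\tau+\omega$. If $\mu_m>0$, then also $\sigma(m)\ge-\tau-\omega$.*
2. *If the pick is a memory $m$, then $\sigma(m)\ge-\omega$. If it is a control, then $\sigma(m)\le\omega$ for every unselected memory.*
3. *If the pick is a control, it belongs to slot $t+1$. Its bit is $1$ if $H>\omega$ and $0$ if $H<-\omega$, where*
$$H=\frac tn\beta_{t+1}+\sum_{j\le t}W_{t+1,j}z_j+\langle p_{t+1},\boldsymbol\ell\rangle .$$

*Proof.* **Construction.** For a sufficiently small absolute constant $c_2$, set
$$\Lambda=100n,\qquad \xi=c_2\omega/n^2,\qquad\zeta=\tau\xi,\qquad\gamma=\omega\zeta^2\xi^2/(4n).$$
Put $\beta_1=2$, $p(c_i^z)=zp_i$ and $\beta(c_i^z)=z\beta_i$. Define a symmetric matrix $J$ with zero diagonal by
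$$J(c_i^z,c_j^{z'})=zz'W_{ij}+\Lambda\mathbf 1[j=i-1]\quad(j<i),\qquad J(c_i^0,c_i^1)=-3\Lambda .$$
Let $P$ be the Gram matrix of the vectors $p(c)$. Both $J$ and $P$ have absolute row sums $O(n)$, so $Q=I-\xi^2(J+P)\succeq I/2$.

In $2n-1$ fresh coordinates, choose vectors $\mathbf u_c$ with Gram matrix $Q$, and set $\mathbf x_c=\mathbf u_c-\xi p(c)$. The $\mathbf x_c$ have Gram matrix $I-\xi^2J$, so they are unit vectors.

There is a vector in the span of the $\mathbf u_c$ whose inner product with each $\mathbf u_c$ is $\xi^2\beta(c)/n$. Its norm is below one because $Q\succeq I/2$. Complete it to a unit vector $\mathbf y$ using one fresh coordinate. Finally, let $\mathbf a$ have length $\sqrt{1-\zeta^2}$ along one more fresh coordinate, and define
$$f(c)=\mathbf a+\zeta\mathbf x_c,\qquad f(q)=\mathbf a+\zeta\mathbf y .$$
At the first step, memories score zero and a control scores $1-\zeta^2+\zeta^2\xi^2\beta(c)/n$. Thus $c_1^1$ leads by more than $\gamma$.

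**Weights.** Assume inductively that the selected controls are $c_1^{z_1},\dots,c_t^{z_t}$. Since the weights sum to one, the residual is
$$\mathbf r=\zeta\mathbf y-\zeta\sum_c\alpha_c\mathbf x_c-\sum_m\alpha_m(f(m)-\mathbf a).$$
Putting all weight on $c_1^1$ shows that $\|\mathbf r\|\le2\zeta$. The component of $\mathbf r$ along $\mathbf a$ then gives $\sum_m\alpha_m\le3\zeta$.

Subtract $\langle\mathbf a,\mathbf r\rangle$ from every score and call the result $\bar U$. With $\alpha_c=0$ for unselected controls,
$$\frac{\bar U(c)}{\zeta^2}=-\alpha_c+\frac{\xi^2\beta(c)}n+\xi^2\sum_{c'}\alpha_{c'}J(c,c')+\frac\xi\zeta\sum_m\alpha_m\langle p(c),f(m)\rangle, \tag{3}$$
$$\bar U(m)=\zeta\xi\sum_c\alpha_c\langle f(m),p(c)\rangle-\sum_{m'}\Gamma(m,m')\alpha_{m'}. \tag{4}$$
Here $\Gamma(m,m')=\langle f(m),f(m')\rangle+1-\zeta^2$. It lies in $[\frac12,2]$ because (2) gives $\langle f(m),f(m')\rangle\in[0,1]$.

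The right side of (3) is $-\alpha_c+O(\xi)$. Applying Lemma A.1 to the selected controls, with $\bar\nu$ the shifted level, gives
$$t\alpha_c=1+O(\xi n),\qquad \bar\nu=-\frac{\zeta^2}t\,(1+O(\xi n)).$$

**Memory scores.** Define $\mu_m=t\alpha_m/(\zeta\xi)$. Then
$$\frac t{\zeta\xi}\bar U(m)=\sigma(m)+O(\xi n^2),\qquad \frac t{\zeta\xi}\bar\nu=-\tau+O(\xi n). \tag{5}$$
For small $c_2$, each error is at most $\omega/4$. The optimality conditions now give property 1.

Let $M=\sum_m\mu_m$. If some $\mu_m>0$, then (4) and (5) give $-2\le3n-M/2$. Hence in all cases $\|\boldsymbol\ell\|\le M\le10n$.

**Control scores.** For an unselected control, (3) becomes
$$\frac t{\zeta^2\xi^2}\bar U(c)=\frac tn\beta(c)+\sum_{j\le t}J(c,c_j^{z_j})+\langle p(c),\boldsymbol\ell\rangle+O(\xi n^2). \tag{6}$$
The error is again at most $\omega/4$. The tolerance $\gamma$ is at most $\omega/4$ in the units of both (5) and (6).

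The terms of (6) containing $\Lambda$ sum to $\Lambda$ for slot $t+1$, to zero for later slots, and to at most $-\Lambda$ for unused entries of earlier slots. The other main terms total at most $2+7n+30n\le39n$ in absolute value. So a control can be picked only from slot $t+1$. The two entries of that slot differ in (6) by $H$, up to $\omega/2$. This proves property 3 and continues the induction.

Finally, in the units of (5), every unselected control has a score of absolute value $O(\zeta\xi n)\le\omega/4$. Comparing memories with an entry of slot $t+1$ proves property 2. ∎

### A.3 Proof of Theorem 1

Set $\delta=\varepsilon/2000$ and $\tau=100\delta$. The number $n$ of slots in the program below depends only on the agent, $\delta$ and $\Delta$. Having fixed $n$, set
$$\kappa=\delta/(4n),\qquad\omega=\kappa\delta\Delta/2,$$
and apply Lemma A.3.

**Slot types.** Parameters not mentioned are zero.

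- The *start* slot has $p_1=\sqrt2\,(0,-2)$.
- An *input* slot has $\beta_i=\pm1$ according to one question bit. It copies that bit, since $|H|\ge1/n>\omega$.
- A *gate* has wiring $3z_1-2z_j-2z_{j'}$ and may have a payload. It computes $\operatorname{NAND}(z_j,z_{j'})$ whenever $3\|\boldsymbol\ell\|<1/2$. Gates can thus evaluate any circuit and add a payload conditionally on any computed bit.
- A *probe* with direction $\hat p$, where $\|\hat p\|\le2$, and threshold $b\in[0,1]$ has payload $\kappa\hat p$ and $W_{i1}=-\kappa b$. It correctly reports whether $\langle\hat p,\boldsymbol\ell\rangle>b$ whenever the two sides differ by at least $\delta\Delta$.

Call $M=\sum_m\mu_m$ the *load*. A *load probe* has $\hat p=\sqrt2\,(0,1)$ and $b=\delta$, so it compares $M$ with $\delta$. Answer $0$ implies $M\le2\delta$, and answer $1$ implies $M>0$.

**Four rules.** Let the *activation* $\operatorname{act}(m)$ be the inner product of $f(m)$ with $\sum_j z_jp_j$, summed over completed slots other than probes. Probe payloads contribute at most $2\kappa n=\delta/2$ to $\sigma(m)$, and $\omega\le\delta/2$. Properties 1 and 2 therefore give:

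- **(R1)** Every selected memory has $\operatorname{act}(m)\le2M-99\delta$.
- **(R2)** If $\mu_m>0$, then $\operatorname{act}(m)\ge M/2-101\delta$.
- **(R3)** When a memory $m$ is picked, $\operatorname{act}(m)\ge M/2-\delta$.
- **(R4)** When a control is picked, every unselected memory has $\operatorname{act}(m)\le2M+\delta$.

We maintain, by induction over the steps, that all activations are at most $6\delta$. By (R2), this gives $M\le214\delta$. Then $3\|\boldsymbol\ell\|<1/2$, so the next gate is evaluated correctly.

The program begins with the start and input slots, and then performs $K$ rounds. At the beginning of round $k$, every activation is $-2$. The selected memories are $m_1,\dots,m_{k-1}$, which we call *old*, and their observations are available as bits, each with error at most $\varepsilon/4$. A round has five phases.

**Write.** Compute $w_k$ and add the payload $\sqrt2\,(w_k,0)$, one signed binary digit at a time. Every partial sum of the digits of $w_k$ has norm at most one. Activations therefore stay at most $-1$, and (R3) prevents any memory pick. At the end of this phase,
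$$\operatorname{act}(m)=\langle w_k,\phi(m)\rangle-2 .$$

**Sweep.** Repeat the following $\lceil4/\delta\rceil$ times. Run a load probe, and if all load probes in this round have answered $0$, raise every activation by $\delta$ using the payload $\sqrt2\,(0,\delta)$. We regard the sweep as lasting until the retreat payload below is added.

At a probe answering $0$, we have $M\le2\delta$. By (R1) and (R4), selected memories then have activation at most $-95\delta$, and unselected ones at most $5\delta$. Each raise follows its own such probe, so throughout the sweep
$$\operatorname{act}(m)\le6\delta\ \text{ for all }m,\qquad \operatorname{act}(m)\le-94\delta\ \text{ for old }m. \tag{7}$$
Some probe must answer $1$, since otherwise all activations would reach at least $1$.

Suppose that a memory $m^*$ is picked during the sweep. By (R3), $\operatorname{act}(m^*)\ge-\delta$, so (7) shows that $m^*$ maximizes $\langle w_k,\phi(\cdot)\rangle$ to within $7\delta$. Activations do not decrease during the sweep, so (R1) gives $M\ge49\delta$ for the rest of it. By (R3), a second memory would need activation at least $23.5\delta$, contradicting (7). Thus at most one memory is picked.

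Suppose instead that none is picked. At a probe answering $1$, some old memory has positive weight. By (R2) and (7), it is within $107\delta$ of the maximum.

**Retreat.** Lower every activation by $20\delta$. Unselected memories now have activation at most $-14\delta$, so (R3) prevents further picks. Old memories have activation at most $-114\delta$, so (R2) gives them weight zero.

If no memory was picked, then $M=0$. Otherwise $\operatorname{act}(m^*)\ge-21\delta$, and (R1) gives
$$\boldsymbol\ell=Mf(m^*),\qquad M\ge39\delta. \tag{8}$$
These conclusions persist through the next phase, which does not change activations.

**Read.** One load probe distinguishes the two cases. Next, for each coordinate $i$ and each $x\in\Delta\mathbb Z\cap[-1,1]$, run a probe with $\hat p=\sqrt2\,(\mathbf e_i,-x)$ and $b=0$.

In case (8), $\langle\hat p,\boldsymbol\ell\rangle=M(\phi_i(m^*)-x)$. The answer is therefore correct whenever $|\phi_i(m^*)-x|\ge\Delta$. Let the $i$th coordinate of $o_k$ be the largest $x$ with answer $1$, or $-1$ if there is none. Then $\|o_k-\phi(m^*)\|\le2\Delta\sqrt D\le\varepsilon/4$. Set $m_k=m^*$.

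In the other case, the circuit computes $\langle w_k,o_j\rangle$ to accuracy $\varepsilon/8$ for all $j<k$ and chooses the largest. For that index, set $o_k=o_j$ and $m_k=m_j$. This memory is within $\varepsilon/2+\varepsilon/4$ of the best old memory, and hence within $3\varepsilon/4+107\delta<\varepsilon$ of the maximum.

In both cases, (1) holds.

**Reset.** Undo the raises, then undo the retreat, then remove the digits of $w_k$. During the first operation, activations only decrease. During the other two, they are at most $-1$. No memory is picked, and all activations return to $-2$.

**Counting slots.** Append $K$ gates without payloads. A run of $n$ steps picks at most $K$ memories, so it completes at least $n-K$ slots and hence all the rounds. It picks no memory afterwards.

The agent's circuit and the digit payloads use $O(T)$ slots. Everything else uses $\operatorname{poly}(K,D,1/\varepsilon)$ slots, because the inner products in the read phase need only $O(\log(2D/\varepsilon))$ digits per coordinate. Finally, $n\ge\max\{1/\delta,1/\Delta\}$, so Lemma A.3 gives $\gamma\ge n^{-O(1)}$. ∎

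### A.4 Proof of Theorem 2

**Upper bound.** Valiant (1976) constructs a circuit of size $O(T\log T)$ that, for a suitable setting of its programming inputs, computes any given circuit with at most $T$ inputs, gates and outputs. Use one copy per round, padding the search vectors to a common binary format. Treat the programming bits as the question, with the actual question hardwired into the programmed circuit. Theorem 1 now gives (a). Its proof uses $\|w_k\|\le1$ only for the question being run.

**Lower bound.** Embed memories $m_{i,b}$, for $i\le k+1$ and $b\in\{0,1\}$, as the standard basis of $\mathbb R^{2k+2}$. For $x\in\{0,1\}^k$, let
$$\mathcal M_x=\{m_{i,x_i}:i\le k\}\cup\{m_{k+1,0},m_{k+1,1}\}.$$
For each $\chi:\{0,1\}^k\to\{0,1\}$, consider the following agent. In round $i\le k$, it searches with $(\phi(m_{i,0})+\phi(m_{i,1}))/2$ and learns $x_i$. It then searches with $\phi(m_{k+1,\chi(x)})$. Its size is $O(2^k)$. Since $\varepsilon=1/4$, every execution on $\mathcal M_x$ retrieves $m_{k+1,\chi(x)}$ and not the other final memory.

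Suppose that the query vectors for $\chi\ne\chi'$ have inner products within $\gamma^2/36$ of each other on all $B+2k+2$ candidates. By Lemma A.2(b), an exact run for one is a $\gamma$-run for the other. Choose $x$ with $\chi(x)\ne\chi'(x)$. Whichever final memory this run picks first on $\mathcal M_x$, it is wrong for one of the agents.

Now partition $[-1,1]$ into $\lceil72/\gamma^2\rceil$ equal intervals. The $2^{2^k}$ vectors of inner products must lie in different cells of the product partition. Hence $(73/\gamma^2)^{B+2k+2}\ge2^{2^k}$. ∎

### A.5 Proof of Theorem 3(a)

**Encoder.** Let $\theta=c_3/h$ for a small absolute constant $c_3$. Choose unit entity vectors $\mathbf e_u$ with pairwise inner products at most $\theta$ in absolute value. Choose unit relation vectors $\mathbf g_r$ with pairwise inner products at most $\theta^2$ in absolute value. Random sign vectors achieve this in dimensions $O(h^2\log N)$ and $O(h^4\log R)$, by Hoeffding's inequality and a union bound. The $\mathbf g_r$ may instead be orthonormal in $\mathbb R^R$.

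For a question, put $\beta(r_j)=\theta(h+1-j)/h$, and $\beta(r)=0$ for all other relations. Define
$$F(u,r,v)=\big(\mathbf g_r,\ \sqrt\theta(\mathbf e_u-\mathbf e_v),\ 4\theta\mathbf e_v\big),\qquad F(q)=\Big(\sum_r\beta(r)\mathbf g_r,\ \frac{\sqrt\theta}h\mathbf e_{v_0},\ -\frac12\mathbf e_{v_0}\Big).$$
With $Z=1+2\theta$, we have $\|F(m)\|^2=Z+O(\theta^2)$ and $\|F(q)\|<1$. Let $f(m)=F(m)/\|F(m)\|$. Let $f(q)$ be $F(q)/\sqrt Z$, completed to unit norm in a fresh coordinate.

For $m=(u,r,v)$, write $\partial m=\mathbf 1_u-\mathbf 1_v\in\mathbb R^N$. If $m'$ has relation $r'$, then
$$\begin{aligned}Z\langle f(m),f(m')\rangle&=\mathbf 1[r=r']+\theta\langle\partial m,\partial m'\rangle+O(\theta^2),\\ Z\langle f(m),f(q)\rangle&=\beta(r)+\tfrac\theta h\langle\partial m,\mathbf 1_{v_0}\rangle-2\theta\,\mathbf 1[v=v_0]+O(\theta^2).\end{aligned} \tag{9}$$

**Induction.** Suppose that $S=\{m_1,\dots,m_t\}$ with $0\le t<h$. The relations are distinct and the weights sum to one, so (9) gives $ZU(m_j\mid S)=-\alpha_j+O(\theta)$. For $t\ge1$, Lemma A.1 yields $\alpha_j=1/t+O(\theta)$.

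Each entity occurs in at most two selected facts. Therefore $\frac1h\mathbf 1_{v_0}-\sum_j\alpha_j\partial m_j$ is entrywise within $O(\theta)$ of
$$\rho=\begin{cases}\frac1h\mathbf 1_{v_0},&t=0,\\[2pt] \frac1t\mathbf 1_{v_t}-\big(\frac1t-\frac1h\big)\mathbf 1_{v_0},&t\ge1.\end{cases}$$
Writing $\alpha(r)$ for the selected weight on relation $r$, we obtain
$$ZU(m\mid S)=\big[\beta(r)-\alpha(r)\big]+\theta\big[\rho(u)-\rho(v)-2\cdot\mathbf 1[v=v_0]\big]+O(\theta^2).$$

The first bracket is largest at $r_{t+1}$, with a lead of at least $\theta/h$. For unused relations this follows from the definition of $\beta$. For used relations the bracket is $-1/t+O(\theta)<0$.

The second bracket takes one common value, at least $1/h$, when $u=v_t$ and $v\ne v_0$. It is at most zero otherwise.

Thus $m_{t+1}$ maximizes both brackets, and by functionality no other fact does. Its lead in score is at least $(\theta/h-O(\theta^2))/Z>\theta/(5h)$ when $c_3$ is small. This proves the claim with $c_0=c_3/5$.

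Moving embeddings by at most $\theta^2$ preserves (9). The same induction therefore proves the statement about paraphrases. ∎

### A.6 Proofs of Theorem 3(b) and Proposition 4

Order the entities and the relations. The *order pattern* of a tuple records all comparisons and equalities among its members.

**Lemma A.4 (Homogeneous vocabulary).** *Fix $h,k$ and $\eta>0$. Consider two $[-1,1]$-valued functions, one on fact–fact pairs and one on question–fact pairs, with values rounded to multiples of $\eta$.*

*If $N$ is large enough in terms of $h,k,\eta,R$, there are $k$ entities on which both rounded functions depend only on the relations involved and the order pattern of the entities. If $R$ is also large enough in terms of $k,\eta$, there are $k$ relations on which the fact–fact function depends on its two relations only through their order pattern.*

*Proof.* A pair involves at most four entities. For $j=2,3,4$ in turn, color each increasing $j$-tuple of entities by the table of rounded values on pairs built from it, and apply the finite Ramsey theorem.

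Then color single relations and increasing pairs of relations by their fact–fact tables, now indexed by entity patterns. The number of these colors depends only on $\eta$, so Ramsey's theorem applies again. ∎

**Proof of Theorem 3(b).** Suppose that, for all $N$ and $R$, some encoder solves $h$-hop retrieval at precision $\gamma$. Apply Lemma A.4 to its inner products. Below, $o(1)$ refers to $k\to\infty$ and $\eta\to0$ with $h$ fixed.

Choose homogeneous entities $v_0<\dots<v_{h+2}$ and relations $r_1<\dots<r_h$. Put $q=(v_0;r_1,\dots,r_h)$ and $F_j(r)=f(v_{j-1},r,v_j)$. By homogeneity, there are numbers $b_l$ with
$$\langle f(q),F_j(r_l)\rangle=b_l+o(1)\qquad(j\ge2).$$

We claim that $\langle F_i(r),F_j(r')\rangle$ is independent of the pair $r\ne r'$, up to $o(1)$. Homogeneity leaves only the cases $r<r'$ and $r>r'$ to compare. Take a median relation $r'$. Average $F_i(r)$ over $\lfloor(k-1)/2\rfloor$ relations below it, and separately over equally many above it. All inner products $\langle F_i(r),F_i(r'')\rangle$ with $r\ne r''$ are within $\eta$ of one number, so the two averages have squared distance $O(1/k+\eta)$. Taking inner products with $F_j(r')$ proves the claim.

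Use the functional store of all facts $(v_{j-1},r_l,v_j)$ with $1\le j\le h+2$ and $l\le h$. Suppose that $m_1,\dots,m_t$ have been selected, with $t<h$. By assumption, every fact outside the chain scores more than $\gamma$ below the best unselected candidate. For $j\ge t+2$, the fact $m_j$ scores within $o(1)$ of the non-chain fact $(v_{h+1},r_j,v_{h+2})$. Hence the best candidate is $m_{t+1}$.

For $1\le t\le h-2$, compare $m_{t+1}$ with $(v_t,r_{t+2},v_{t+1})$. By the claim, the contributions of the selected facts cancel, leaving
$$b_{t+1}-b_{t+2}\ge\gamma-o(1).$$
At $t=h-1$, compare $m_h$ with $(v_{h-1},r_i,v_h)$ for $2\le i\le h-1$. Only the contribution of $m_i$ can fail to cancel, so
$$b_h-b_i+2\alpha_i\ge\gamma-o(1).$$
Together these give $2\alpha_i\ge(h-i+1)\gamma-o(1)$. Summing over $i$ and using $\sum_i\alpha_i\le1$ yields $2\ge\gamma(h-2)(h+1)/2-o(1)$. This contradicts the assumption on $\gamma$. ∎

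**Proof of Proposition 4(a).** Fix $q=(v_0;r_1,r_2)$ and $K+1$ facts $(x_i,r_2,y_i)$ on distinct new entities. Let $j$ index the lowest-scoring one, and add $(v_0,r_1,x_j)$ to the store. An exact $K$-step run can omit $(x_j,r_2,y_j)$. ∎

**Proof of Proposition 4(b).** Apply the first part of Lemma A.4 to $g$ and $G$, with $\eta=\gamma/4$ and $k=3K+4$. An exact run for the rounded functions is a $\gamma$-run for the original ones, so we work with the rounded functions.

Among pairs of facts with different relations and four distinct entities, choose one with the largest similarity $G^*$. Name it $(v_0,r_1,x),(y,r_3,z)$, and let $r_2$ be the remaining relation. Put $n=K+1$. Choose $v_0$ and three increasing blocks $(x_i),(y_i),(z_i)$ of $n$ entities each, arranged in the same relative order as $v_0,x,y,z$. The question is $(v_0;r_1,r_2,r_3)$, and the store consists of
$$X=(v_0,r_1,x_n),\qquad Y_i=(x_i,r_2,y_i),\qquad Z_i=(y_i,r_3,z_i)\qquad(i\le n).$$
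We construct an exact $K$-step run that omits the required fact $Z_n$.

Before $X$ is selected, maintain that only indices at most $t$ have been used after $t$ steps. By homogeneity, all $Y_i$ with $i>t$ tie, and so do all $Z_i$ with $i>t$. The next pick can therefore be $X$ or a fact of index at most $t+1<n$.

After $X$ is selected, at every remaining step some index $i<n$ is unused. For this index, $g(q,Z_i)=g(q,Z_n)$ and $G(Z_i,X)=G(Z_n,X)=G^*$. Every selected $Y_j$ has $G(Z_i,Y_j)\le G^*$, by maximality. Every selected $Z_j$ has $G(Z_i,Z_j)=G(Z_n,Z_j)$, by homogeneity and symmetry. Hence $Z_i$ scores at least as well as $Z_n$, and the run never needs to select $Z_n$. ∎
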